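# Wide Quadratic Networks Under Gradient Flow: PSPACE-Hard Limits and Exponential Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks with quadratic activations are a standard model for the benefits of overparameterization. Once the width reaches the input dimension, the squared loss has no spurious local minima, and randomly initialized gradient flow eventually fits realizable data.

This guarantee says neither which interpolating network is found nor how long finding it takes. For diagonal models both questions have simple answers: the limit solves a convex program, and the rate is polynomial. Much work has sought analogous answers for general data.

In this work, we show that no such answers exist in the worst case. Predicting the output of the trained network on one test input, to constant accuracy, is PSPACE-hard. Hence no efficiently computable regularizer, convex or not, describes the implicit bias unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$. We also construct polynomially conditioned data in dimension $D$ on which training takes time $D^{\Omega(D)}$. Both results hold for realizable data, standard Gaussian initialization, and every width above a fixed polynomial.

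## 1 Introduction

Neural networks are usually trained with many more parameters than are needed to fit the data. The usual account of why this works has two parts. Extra width removes bad local minima, so gradient methods reach zero loss. The training dynamics then select a simple interpolant, as if a regularizer had been added.

Quadratic networks are a natural place to test this account. A network with weight matrix $U$ computes $q\mapsto q^\top UU^\top q$, so training it is a factorized form of convex least squares over positive semidefinite matrices. Sarao Mannelli, Vanden-Eijnden and Zdeborová (2020) showed that gradient flow drives the empirical loss to zero, and left the rate open. Describing the limit of such factorized flows has been a central problem since Gunasekar et al. (2017).

In this work, we ask whether the outcome of training can be obtained in polynomial time, either by gradient flow itself or by any other procedure that predicts its limit.

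### 1.1 Our Contributions

- **The limit of training is PSPACE-hard to predict** (Theorem 2), even when the loss converges to zero. Unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$, this excludes every polynomial-time regularizer, including data-dependent ones that are NP-hard to minimize.
- **Training can take time $D^{\Omega(D)}$ at every large width** (Theorem 6), although the inputs, the teacher and the condition number of the convex problem are polynomially bounded.
- Both results use a reduction showing that **a wide quadratic network can simulate block-diagonal least squares with arbitrary signed measurements, for an unlimited time** (Proposition 1). This is needed because each training example supplies only a positive rank-one measurement.

## 2 Related Work

### 2.1 Training Quadratic Networks

Du and Lee (2018) and Soltanolkotabi et al. (2019) show that wide quadratic networks have benign landscapes. Rates for the Gaussian population loss appear in Sarao Mannelli et al. (2020) and Martin et al. (2024). Quantitative results for the empirical loss assume random or nearly isometric measurements, or a good initialization (Li et al., 2018; Gamarnik et al., 2019; Cheng, 2026). For wide two-layer *linear* networks, conservation laws give an explicit global rate (Zhang and Peyré, 2026). Theorem 6 shows that quadratic networks have no comparable guarantee.

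### 2.2 Implicit Bias

For commuting measurements, the limit minimizes an explicit convex function (Gunasekar et al., 2017; Woodworth et al., 2020). We use the conservation law behind this fact to build gates. For general measurements, Razin and Cohen (2020) rule out norms as regularizers, and Li et al. (2021) relate vanishing initialization to greedy low-rank learning. Vardi and Shamir (2021) rule out data-independent regularizers for ReLU neurons. These results do not address the complexity of computing the limit.

### 2.3 Slow and Expressive Gradient Dynamics

Du et al. (2017) build a function from splines on which each saddle delays gradient descent by a constant factor more than the previous one. They ask which structured problems avoid this behavior. Section 5 uses their principle of multiplying delays.

Space-bounded computation has been embedded in continuous-time Hopfield networks (Šíma and Orponen, 2003) and in online gradient descent with a chosen order of examples (Chatziafratis et al., 2019). Our flow is full-batch, and its loss is convex in the predictor. We instead combine the permutation products of Barrington (1989) and Cai and Furst (1991) with the fact that products of positive definite matrices can be rotations (Ballantine, 1968; compare the holonomy of Uhlmann, 1986).

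## 3 Setting

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a function of time, $\|\cdot\|_p$ is its $L^p$ norm and $\operatorname{Var}$ is its total variation. Unless otherwise defined, $C$ and $c$ are positive absolute constants, which may change between occurrences.

A network has weights $U\in\mathbb R^{D\times m}$ and predicts $q^\top Xq$, where $X=UU^\top$. A training set is a finite list $\mathcal Q$ of inputs, labelled by a teacher $X^\star\succ0$. Training follows
$$\dot U=-\nabla_U\mathcal L,\qquad \mathcal L=\frac1{4|\mathcal Q|}\sum_{q\in\mathcal Q}\big(q^\top(X-X^\star)q\big)^2 .$$

Our theorems hold for every initialization with $|X(0)-I|\le\delta$, for a stated $\delta$. If $U(0)$ has independent $N(0,1/m)$ entries, then $\mathbb E|X(0)-I|^2=D(D+1)/m$. The condition therefore holds with probability at least $0.99$ whenever $m\ge200D^2/\delta^2$.

We design our instances in a more flexible model. A *block problem* consists of a partition of $d$ coordinates into blocks, symmetric block-diagonal matrices $A_1,\dots,A_N$, and a block-diagonal target $X^\circ\succ0$. Put
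$$f(X)=\frac14\sum_i\langle A_i,X-X^\circ\rangle^2,\qquad G=2\nabla f,\qquad g=\sqrt{\operatorname{tr}(GXG)} .$$
Thus $g$ is the norm of the gradient of $f(UU^\top)$ with respect to $U$.

**Definition 1.** A *$\xi$-flow* is a block-diagonal solution of
$$\dot X=-(G+\Delta)X-X(G+\Delta)^\top,\qquad |X(0)-I|\le 1/\log(1/\xi),$$
where $\Delta(t)$ is block diagonal and, on every interval $[0,t]$,
$$\|\Delta\|_p\le\xi\,(1+\|g\|_p)\qquad\text{for }p=1,2,\infty. \tag{1}$$

The following proposition transfers statements about $\xi$-flows to networks.

**Proposition 1.** *Suppose that $A_i=\sum_{l=1}^{2k}(-1)^lp_{il}p_{il}^\top$, with each $p_{il}$ supported on one block. Let $\xi\le c$, and suppose that $d,N,k,|X^\circ|$ and all $|p_{il}|$ are at most $1/\xi$. Put $D=2d+(2k-1)N$ and $\mu=2k(2kN+d)$. There is a training set in $\mathbb R^D$ with the following properties.*

1. *It has $\operatorname{poly}(D)$ inputs, of norm at most $\xi^{-C}$. Its teacher is the direct sum of $X^\circ$ and a diagonal matrix with entries in $[1/2,2]$. For rational data it can be constructed in polynomial time.*
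2. *We have $\mu\mathcal L\ge f$, where $f$ is evaluated on the first $d$ coordinates. If the nonzero eigenvalues of $\nabla^2f$ lie between $\xi^{O(1)}$ and $\xi^{-O(1)}$, so do those of $\nabla_X^2\mathcal L$.*
3. *Suppose that $|X(0)-I|\le(C\log(1/\xi))^{-3}$. For some $t_1\ge0$, the blocks of $X(\mu(t_1+t))$ on the first $d$ coordinates form a $\xi$-flow as long as their norm is at most $1/\xi$. If this lasts forever and $f\to0$, then $\mathcal L\to0$.*

Every block-diagonal matrix with at most $k$ nonzero entries on or above the diagonal has the required form. Indeed, $p_\pm=\frac a2e_i\pm e_j$ gives $p_+p_+^\top-p_-p_-^\top=a(e_ie_j^\top+e_je_i^\top)$.

The reduction adds large auxiliary features, which quickly absorb all combinations of residuals except the desired signed ones. Their correlations with the original features decay faster than any eigenvalue of a block can. The proof is in Appendix A.

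## 4 Hardness of Predicting the Limit

We first show that the choice among interpolants can encode any polynomial-space computation.

**Theorem 2.** *There is a polynomial-time algorithm which maps a quantified Boolean formula $\varphi$ to a rational, realizable training set and a test input $q$ of norm $\sqrt2$, with the following property. From every initialization with $|X(0)-I|\le D^{-C}$, the loss tends to zero and $q^\top X(t)q$ converges. Its limit is within $1/4$ of $3$ if $\varphi$ is true, and within $1/4$ of $1$ otherwise.*

**Corollary 3.** *Let $\mathcal R(\mathrm{data},X)\in\mathbb Q\cup\{\infty\}$ be computable in polynomial time. Suppose that, on these training sets, its minimizers over matrices of some polynomial bit length predict on $q$ within $1/2$ of the gradient flow limit. Then $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$.*

The corollary holds because binary search with an NP oracle finds a minimizer, and comparing its prediction with $2$ decides $\varphi$.

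The construction has three parts. Two slowly learned weights act as clocks. Other weights evaluate a circuit of these clocks. The circuit's output is the moving target of a $7\times7$ block, whose unmeasured entries record the computation.

### 4.1 Multiplying Permutations in Hidden Entries

We use the following result of Cai and Furst (1991), which applies Barrington's construction to the expansion of $\varphi$.

> From $\varphi$ one can compute in polynomial time a Boolean circuit mapping $i\in\{1,\dots,2^\ell\}$ to a permutation $\pi_i\in S_5$, such that $\pi_{2^\ell}\cdots\pi_1$ is a 5-cycle if $\varphi$ is true and the identity otherwise.

By padding, we assume that $\ell$ exceeds the length of $\varphi$ and any given constant.

For a symmetric $7\times7$ matrix $H$, call $w=(H_{17},\dots,H_{57})$ its *hidden* part. Its *visible* part $Z=\operatorname{vis}(H)$ is obtained by setting these entries and their transposes to zero. Call $S$ visible if $\operatorname{vis}(S)=S$.

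If $H\succ0$, the map $S\mapsto\operatorname{vis}(SH+HS)$ is positive definite on visible matrices. So whenever $\dot H=SH+HS$ with $S$ visible, $\dot Z$ determines $S$, and
$$\dot w=V(Z,w)\dot Z \tag{2}$$
for a fixed function $V$ which is smooth on the positive definite cone.

**Lemma 4.** *Equation (2) has a solution $H^*(\tau)=(Z^*(\tau),w^*(\tau))$, $\tau\in[0,1]$, with the following properties.*

1. *$H^*(0)=I$, and $H^*$ stays in a fixed compact subset of the positive definite cone. The path $Z^*$ is $O(2^\ell)$-Lipschitz and can be evaluated at rational points in polynomial time.*
2. *For $q=e_1-e_7$, the value $q^\top H^*(1)q$ is $3$ if $\varphi$ is true and $1$ otherwise.*
3. *Let $\tau(t)$ be nondecreasing and $\dot y=V(Z^*,y)\dot Z^*+e$. If $\eta=|y(0)-w^*(\tau(0))|+\|e\|_1$ is at most $c$, then $|y-w^*|=O(\eta)$ at all times.*

The constant in the last part does not depend on the length of the path.

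*Proof.* Call a rational matrix $P\succ0$ *admissible* if it acts only on coordinates $\{1,\dots,6\}$ or only on $\{6,7\}$. For $P_s=I+s(P-I)$, the path $P_sHP_s$, $s\in[0,1]$, solves (2), because its generator $S=(P-I)P_s^{-1}$ is symmetric and visible.

Every rational shear within either coordinate set is a product of three admissible matrices. To see this, write
$$\begin{pmatrix}1&a\\0&1\end{pmatrix}=\begin{pmatrix}1/2&0\\0&1\end{pmatrix}\begin{pmatrix}2&2a\\0&1\end{pmatrix}.$$
The last factor is $B\operatorname{diag}(2,1)B^{-1}$ for a rational $B$. It therefore equals the product of $B\operatorname{diag}(2,1)B^\top$ and $(BB^\top)^{-1}$.

We concatenate such paths, giving each the same duration. First apply $I+e_7e_1^\top$, which is the commutator of $I+e_7e_6^\top$ and $I+e_6e_1^\top$. This gives $Z=\operatorname{diag}(1,\dots,1,2)$ and $w=e_1$.

Then, for each $i$, apply $\operatorname{sgn}(\pi_i)$ times the permutation matrix of $\pi_i$ to the first five coordinates. This matrix has determinant one, so it is a product of shears on those coordinates. Pad these products to a common constant length. After each one, $Z$ returns to $\operatorname{diag}(1,\dots,1,2)$, and during it $Z$ depends only on $\pi_i$. This proves part 1.

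The full product of permutations is even. So $w^*_1(1)=1$ if it is the identity, and $w^*_1(1)=0$ if it is a 5-cycle. Since $q^\top H^*(1)q=3-2w_1^*(1)$, part 2 follows.

For part 3, the first stage has bounded length, so Grönwall's inequality applies there. In later stages, $S$ is supported on the first five coordinates, and $\operatorname{vis}(SH+HS)$ does not involve $w$. Equation (2) is then the linear equation $\dot w=Sw$. Each of its propagators is an orthogonal matrix multiplied by boundedly many bounded factors. Variation of constants finishes the proof. ∎

The actual visible path will be close to $Z^*$ in position, though perhaps not in velocity. The next lemma shows that this is enough.

**Lemma 5.** *Suppose that $\dot w=V(Z,w)\dot Z+e$ within a fixed compact subset of the positive definite cone, and that $|Z-\bar Z|\le a\le c$. Then there is a path $y$ with $|y-w|=O(a)$ and*
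$$\dot y=V(\bar Z,y)\dot{\bar Z}+\bar e,\qquad\|\bar e\|_1=O\big(a\operatorname{Var}Z+a\operatorname{Var}\bar Z+\|e\|_1\big).$$

*Proof.* Take $y=w-V(\bar Z,w)(Z-\bar Z)$. Then
$$\dot y=V(\bar Z,w)\dot{\bar Z}+\big(V(Z,w)-V(\bar Z,w)\big)\dot Z-\Big(\tfrac{d}{dt}V(\bar Z,w)\Big)(Z-\bar Z)+e .$$
Now use that $V$ is Lipschitz and $|\dot w|=O(|\dot Z|+|e|)$. ∎

### 4.2 Designing the Block Problem

Round $Z^*$ to precision $8^{-\ell}$ on a grid of spacing $8^{-\ell}$, and let $Z^c$ be the linear interpolant. Then
$$|Z^c-Z^*|=O(4^{-\ell}),\qquad\operatorname{Var}Z^c=O(2^\ell),\qquad Z^c(0)=I. \tag{3}$$
By Lemma 9 in Appendix B, a ReLU circuit of polynomial size computes $Z^c-I$ exactly. Replace its constant input $1$ by a variable $u_1$, and call its other input $u_2$. We obtain
$$u_j=\max\Big(0,\sum_{i<j}a_{ji}u_i\Big)\quad(3\le j\le n),\qquad\Gamma(u_1,u_2)=\sum_iu_iC_i,$$
with $n\ge\ell$ and visible matrices $C_i$. Here $\Gamma(1,\tau)=Z^c(\tau)-I$. By homogeneity, $\Gamma(u_1,0)=0$ for $u_1\ge0$.

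Let $a\ge1$ bound all $|a_{ji}|$ and $|C_i|$, and put $A=(Cna)^{n+1}$. This bounds the factor by which errors at the inputs and gates are amplified. Let $M\in[A^4,4A^4]$ be a power of four. For a large constant $C$, set
$$\nu=M^{-Cn},\quad\nu_1=4\nu,\quad\nu_2=\nu,\quad\xi=\nu^2,$$
$$L_1=L_2=M^{3n},\qquad L_j=M^{n+1-j}\quad(j\ge3).$$
All these numbers have polynomial bit length.

The blocks are scalars $x_1,\dots,x_n$ and $\bar x_3,\dots,\bar x_n$, together with one $7\times7$ block $H$. From now on $u_i$ denotes $x_i/L_i$. Define
$$r_j=x_j-\bar x_j-L_j\sum_{i<j}a_{ji}u_i,\qquad R=\operatorname{vis}(H)-I-\sum_iu_iC_i,$$
$$4f=\sum_{i=1,2}\frac{\nu_i}{L_i}(x_i-L_i)^2+\sum_{j\ge3}r_j^2+|R|^2 .$$

To obtain a target $X^\circ$, set $u_1=u_2=1$, solve $r_j=0$ successively with $\min(x_j,\bar x_j)=1$, and solve $R=0$ with hidden part zero. The resulting $H$ is within $O(A/M)$ of $\operatorname{diag}(1,\dots,1,2)$, so $X^\circ\succ0$.

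### 4.3 Tracking the Circuit

*Proof of Theorem 2.* We analyze an arbitrary $\xi$-flow. The notation $O^*$ hides factors $M^{O(n)}$ which do not depend on the constant in the definition of $\nu$.

**Residuals.** Let $\rho=(r,R)$ and
$$b_j=\frac1{L_j}\Big(\sum_{l>j}a_{lj}L_lr_l+\langle C_j,R\rangle\Big),$$
where the sum is over gates. Then $|b|\le A|\rho|/M$. Up to the terms involving $\Delta$, the dynamics are
$$\begin{aligned}
\tfrac d{dt}\log u_i&=2\nu_i(1-u_i)+2b_i\quad(i=1,2), & \dot H&=-RH-HR,\\
\tfrac d{dt}\log x_j&=2b_j-2r_j\quad(j\ge3), & \tfrac d{dt}\log\bar x_j&=2r_j .
\end{aligned} \tag{4}$$
Consequently
$$\dot\rho=-\mathcal K\rho+h+e,\qquad h=\sum_{i=1,2}2\nu_iu_i(1-u_i)h_i, \tag{5}$$
with constant vectors $|h_i|\le AM^{n-2}$ and $|e|=O(|X||\Delta|)$. The operator $\mathcal K$ is symmetric, linear in $X$, and satisfies
$$\tfrac12\langle\rho,\mathcal K\rho\rangle\ge\sum_{j\ge3}\big(\bar x_jr_j^2+x_j(r_j-b_j)^2\big)+\operatorname{tr}(RHR).$$
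If $x_j\bar x_j\ge1/4$, the $j$th summand is at least $r_j^2/4-b_j^2/2$. Hence $\mathcal K\succeq cI$ whenever this holds for all $j$ and $H$ is uniformly positive definite.

Initially $|X-I|$ and $|\rho|$ are $O(\delta)$, where $\delta=1/\log(1/\xi)+A/M$ is as small as we wish. While $|X-I|\le1/2$, (1) and (5) give $|\rho(t)|\le O(\delta)e^{-ct}+O^*(\nu)$. So during the first $c^{-1}\log(1/\nu)$ units of time, $X$ moves by $O(\delta)$. We move the time origin to the end of this period. Now $|X(0)-I|=O(\delta)$ and $|\rho(0)|=O^*(\nu)$.

For $i=1,2$, let $\bar u_i$ solve $\dot{\bar u}_i=2\nu_i\bar u_i(1-\bar u_i)$ from $u_i(0)$. Fix a small constant $c_0\le1/8$. Consider any interval $[0,t]$ on which
$$\begin{gathered}
\tfrac14\le x_j\bar x_j\le4,\qquad|H-H^*(\bar u_2)|\le c_0,\\
\|\rho\|_\infty\le1,\qquad\|\rho\|_1\le M^n,\qquad\|\Delta\|_1\le\nu .
\end{gathered} \tag{6}$$
We will strictly improve each bound. By continuity, they then hold forever.

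**Clocks.** For $i=1,2$, the terms $2b_i$ and $\Delta$ perturb the equation for $\log u_i$ by at most $1/M$ in $L^1$. The remaining right-hand side decreases in $u_i$, so $|\log(u_i/\bar u_i)|\le1/M$. Differentiating $|1-u_i|$ and $|\log u_i|$ gives
$$\|2\nu_iu_i(1-u_i)\|_1\le2,\qquad\operatorname{Var}u_i\le3,\qquad\|\nu_i(1-u_i)\|_1=O(n\log M).$$

The odds $\bar u_i/(1-\bar u_i)$ start at $\Theta(M^{-3n})$ and grow as $e^{2\nu_it}$. So at every time, either $\bar u_2\le1/M$ or $\bar u_1\ge1-1/M$. In both cases $\Gamma(u_1,u_2)$ is within $O(A/M)$ of $Z^c(\bar u_2)-I$.

**Gate values.** Put $D_j=x_j-\bar x_j$ and $P_j=x_j\bar x_j$. Then
$$x_j=\frac{D_j+\sqrt{D_j^2+4P_j}}2,\qquad\log\bar x_j=\frac{\log P_j}2-\operatorname{arsinh}\frac{D_j}{2\sqrt{P_j}} . \tag{7}$$
Thus $|x_j-\max(0,D_j)|\le2$, and each $u_j$ satisfies its gate equation with error at most $3/M$. It follows that
$$|\operatorname{vis}(H)-Z^c(\bar u_2)|\le O(A/M)+|R| . \tag{8}$$
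It also follows that $|X|=O^*(1)$ and $|\log\bar x_j|=O(n\log M)$. By (4), (6) and the clock bounds, $\|g\|_1$ and $\operatorname{Var}X$ are $O^*(1)$. Now (1) gives $\|\Delta\|_1\le\nu/2$.

**Variation of the residuals.** We have $\|h\|_1\le4AM^{n-2}$, while $\|h\|_\infty$, $\operatorname{Var}h$ and $\|e\|_1$ are $O^*(\nu)$. Since $\mathcal K\succeq cI$, equation (5) yields
$$\|\rho\|_\infty=O^*(\nu),\qquad\|\rho\|_1\le M^n/2 .$$
The function $\psi=-\mathcal K\rho+h$ satisfies
$$\dot\psi=-\mathcal K\psi-\mathcal Ke-\dot{\mathcal K}\rho+\dot h .$$
Its initial value and the $L^1$ norms of the last three terms are $O^*(\nu)$. Therefore $\operatorname{Var}\rho\le\|\psi\|_1+\|e\|_1=O^*(\nu)\le1$.

**Variation of the gates.** Let $Z=\operatorname{vis}(H)$, and define
$$v_j=\frac{\operatorname{Var}x_j+\|r_j\|_1}{L_j}\quad(3\le j\le n),\qquad v_{n+1}=\operatorname{Var}Z+\|R\|_1 ,$$
with $v_1=v_2=3$. Both expressions in (7) are $O(1)$-Lipschitz in $(D_j,\log P_j)$. By (4),
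$$L_jv_j=O\big(1+\operatorname{Var}D_j+\|b_j\|_1\big),\qquad\operatorname{Var}D_j\le1+L_j\sum_{i<j}|a_{ji}|v_i .$$
Similarly, $\operatorname{Var}Z\le1+\sum_i|C_i|v_i$ and $|R|=O(|\dot Z|+|\Delta|)$. Since $\|b_j\|_1/L_j\le naM^{-2}\max_lv_l$, we obtain
$$v_j\le O(na)\Big(1+\sum_{i<j}v_i+M^{-2}\max_lv_l\Big)\qquad(3\le j\le n+1).$$
Induction on $j$ gives $\max_lv_l\le\frac A2(1+M^{-2}\max_lv_l)$, so $\max_lv_l\le A$. Importantly, this bound does not grow with $M$.

**Closing the bounds.** By (4), $|\int_0^tr_l|=O(n\log M)$. Together with $\|R\|_1\le A$, this gives
$$\Big|\log\frac{P_j(t)}{P_j(0)}\Big|\le2\Big|\int_0^tb_j\Big|+O(\nu)=O\Big(\frac{A(n\log M+A)}M\Big).$$
So $P_j$ stays close to one.

The hidden part of $H$ solves (2) with an error of $L^1$ norm $O(\nu)$. Apply Lemma 5 twice: first to replace $Z$ by $Z^c(\bar u_2)$, using (8), and then to replace $Z^c$ by $Z^*$, using (3). The total error is $O(A^2/M+2^{-\ell})$. By Lemma 4,
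$$|H-H^*(\bar u_2)|=O(\delta+A^2/M+2^{-\ell})<c_0/2 .$$

Thus (6) holds forever, and $|X|<1/\xi$. The flow has finite variation, so it converges. The functions $\rho$ and $1-u_i$ are integrable, so $f\to0$. Finally $\bar u_2\to1$, so the limit of $q^\top Hq$ is within $2c_0\le1/4$ of the value in Lemma 4. Proposition 1 transfers these conclusions to a network, with $\log(1/\xi)\le\operatorname{poly}(D)$. ∎

## 5 Training Time on Well-Conditioned Data

The previous construction uses exponentially different scales, so its slowness is unsurprising. We now show that training can be exponentially slow when every scale is polynomial.

**Theorem 6.** *For every large $n$, there is a training set of $\operatorname{poly}(D)$ inputs in dimension $D=13n+10$ with the following properties.*

1. *The inputs have norm at most $D^C$. The eigenvalues of $X^\star$ and the nonzero eigenvalues of $\nabla_X^2\mathcal L$ lie in $[D^{-C},D^C]$.*
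2. *From every initialization with $|X(0)-I|\le(C\log D)^{-3}$, we have $\mathcal L(t)\ge c/D$ for all $t\le D^{cD}$.*

The theorem covers Gaussian initialization at every width $m\ge D^3$. On the same data, projected gradient descent on $X$ reaches loss $\eta$ in $\operatorname{poly}(D)/\eta$ steps.

### 5.1 A Chain of Delays

We use a chain of $2\times2$ blocks. While one block slowly recovers from being nearly singular, it quickly drives the next toward singularity. Set
$$K=20n,\qquad\varepsilon=K^{-10},\qquad\gamma=\varepsilon^2,\qquad\omega=\varepsilon^{17},\qquad\theta_j=2-j/n .$$
We write the blocks as
$$\big(Kz/\omega\big),\qquad\big(a_0/\varepsilon\big),\qquad\begin{pmatrix}a_j/\varepsilon&c_j/\sqrt\varepsilon\\c_j/\sqrt\varepsilon&s_j\end{pmatrix}\quad(1\le j\le n).$$
Define
$$\sigma_j=K(a_{j-1}-K^{-2}-s_j),\qquad\beta_j=\gamma-c_j,\qquad r=36-z+a_0/K,$$
$$4f=\sum_{j=0}^n(a_j-\theta_j)^2+\sum_{j=1}^n\big(\sigma_j^2/K+2\beta_j^2\big)+Kr^2 .$$
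The $3n+2$ residuals determine the block entries by substitution, with polynomially bounded coefficients. So $f$ is polynomially conditioned on block-diagonal matrices, and its zero $X^\circ$ has eigenvalues in $[1/2,\operatorname{poly}(n)]$.

Let $\sigma_{n+1}=0$ and $\alpha_j=\theta_j-a_j-\sigma_{j+1}-r\mathbf 1_{\{j=0\}}$. Along a $\xi$-flow we can write $a_j=|x_j|^2$, $s_j=|y_j|^2$ and $c_j=\langle x_j,y_j\rangle$, where $x_j,y_j\in\mathbb R^2$ and
$$\begin{aligned}
\dot x_j&=\varepsilon\alpha_jx_j+\varepsilon\beta_jy_j, & \dot y_j&=\beta_jx_j+\sigma_jy_j,\\
\dot a_0&=2\varepsilon\alpha_0a_0, & \dot z&=2\omega rz,
\end{aligned} \tag{9}$$
up to perturbations of the six coefficients. We take $\xi=\varepsilon^C$ with $C$ large. Then each perturbation is at most $\varepsilon^{30}$ while $|X|\le\varepsilon^{-20}$. The determinant $d_j=a_js_j-c_j^2$ satisfies
$$\tfrac d{dt}\log d_j=2(\varepsilon\alpha_j+\sigma_j)+O(\varepsilon^{30}). \tag{10}$$

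Call a time *quiet* if $g\le\varepsilon^7$. At a quiet time,
$$|\alpha_jx_j+\beta_jy_j|,\quad|\beta_jx_j+\sigma_jy_j|,\quad|\alpha_0|\sqrt{a_0}\quad\text{are all at most }\varepsilon^6. \tag{11}$$

**Lemma 7.** *Every $\xi$-flow satisfies the following.*

1. *At all times, $a_j,s_j\le4$ and $z\le36+5/K$. Hence $|X|\le\varepsilon^{-19}$, $|\sigma_j|\le5K$ and $|\alpha_j|\le6K$.*
2. *The times that are not quiet have total measure at most $\varepsilon^{-15}$. At quiet times, $\sigma_j\ge-2/K$.*
3. *After time $\varepsilon^{-5}$, we have $c_j\ge0$ and $a_j\ge\gamma^2/16$ for all $j\ge1$.*
4. *There is a time $t_0\ge\varepsilon^{-5}$ with $\log a_0(t_0)\le-\varepsilon^{-16}$, after which $|r|\le5/K$.*

Part 3 tracks the sign of an inner product and the cotangent of an angle, as Dean and Morgenstern (2022, Proposition 1) do for normalized rank-one updates. We drop the index $j$ when it is clear.

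*Proof.* (1) Consider the first time that one of the bounds is attained, and note that $\beta c\le\gamma^2/4$. If $a_j=4$, then $\sigma_{j+1}\ge-1/K$, so $\alpha_j\le-1$ and $\dot a_j<0$. If $s_j=4$, then $\sigma_j\le-1/K$ and $\dot s_j<0$. If $z=36+5/K$, then $r\le-1/K$ and $\dot z<0$. Each case is a contradiction.

(2) We have $\dot f\le-g^2/2+|\Delta|^2\operatorname{tr}X/2$ and $f(0)\le K^2$. With (1), this gives $\|g\|_2^2\le4K^2+1$, which proves the first claim. If $\sigma<-2/K$, then $s>K^{-2}$, and
$$\langle y,\beta x+\sigma y\rangle\le\gamma^2/4-2K^{-3}<-2\varepsilon^6 .$$
This contradicts (11).

(3) Whenever $c\le0$, equations (9) and (10) give
$$\frac d{dt}\frac c{\sqrt{d_j}}=\frac{\beta(a+\varepsilon s)+O(\varepsilon^{30})(a+s)}{\sqrt{d_j}}\ge\gamma\varepsilon .$$
This ratio starts above $-1$, so $c\ge0$ from time $\varepsilon^{-3}$ on. At that time, (10) gives $a\ge d_j/4\ge\exp(-12K\varepsilon^{-3})$.

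Afterwards, whenever $a\le\gamma^2/16$, we have $\beta\ge\gamma/2$ and $\alpha\ge1-(K+1)a\ge1/2$. Hence $\dot a\ge\varepsilon a/2$. So $a$ reaches $\gamma^2/16$ before time $\varepsilon^{-5}$ and never falls below it again.

(4) Let $t_0$ be the first time that $z=36-1/K$. At this level $\dot z>0$, so $|r|\le5/K$ afterwards. Before $t_0$,
$$36-z\le r\le37,\qquad\omega r\le\tfrac d{dt}\log z\le3\omega r .$$
In particular, $\log\frac z{36-z}$ grows at rate at least $36\omega$. With $\kappa=\log(z(t_0)/z(0))\ge\log(36K)$, we obtain
$$\frac\kappa{111\omega}\le t_0\le\frac\kappa{18\omega},\qquad\int_0^{t_0}r\ge\frac\kappa{3\omega}.$$
Part 2 now gives
$$\int_0^{t_0}\alpha_0\le3t_0+5K\varepsilon^{-15}-\frac\kappa{3\omega}\le-\frac1\omega .$$
By (9), $\log a_0(t_0)\le-\varepsilon/\omega=-\varepsilon^{-16}$. ∎

### 5.2 Multiplication of Delays

Say that $j$ is *low* if $a_j\le\varepsilon$. Since almost all times are quiet, it suffices to understand the determinants at those times.

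**Lemma 8.** *At every quiet time after $t_0$, and for every $j\ge1$:*

1. *if $j-1$ is low, then $d_j<\varepsilon^3$ and $\frac d{dt}\log d_j\le-1/(2K)$;*
2. *if $j$ is low, then $\frac d{dt}\log d_j\le11\varepsilon$;*
3. *if neither is low, then $d_j>\varepsilon^3$.*

*Proof.* By Lemma 7, $\alpha_j\le3$. We prove parts 1 and 3 together with the bound $c_j\le K\gamma$, by induction on $j$. Put $c_0=0$.

Suppose that $j-1$ is low. Then $\sigma\le K\varepsilon-1/K\le-1/(2K)$, and (10) gives the stated rate. Taking inner products of $\beta x+\sigma y$ with $x$ and with $y$ gives
$$c(a-\sigma)\le\gamma a+2\varepsilon^6,\qquad-\sigma s\le\gamma^2/4+2\varepsilon^6 .$$
So $c\le K\gamma$ and $d_j\le4s\le4K\gamma^2<\varepsilon^3$.

Suppose that $j-1$ is not low. By (11), $\alpha_{j-1}a_{j-1}\le2\varepsilon^6+c_{j-1}^2$, so $\alpha_{j-1}\le\varepsilon$. Substituting $a_{j-1}=s_j+K^{-2}+\sigma_j/K$ into the definition of $\alpha_{j-1}$ gives
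$$(1+1/K)(s_j+\sigma_j)\ge\theta_{j-1}-6/K .$$
Thus $s_j+\sigma_j\ge\theta_{j-1}-8/K$. On the other hand, $a_j+\alpha_j\le\theta_j+2/K$. Since $\theta_{j-1}-\theta_j=20/K$, the gap $\chi=s+\sigma-a-\alpha$ is at least $10/K$. Now
$$\langle y,\alpha x+\beta y\rangle-\langle x,\beta x+\sigma y\rangle=\gamma(s-a)-\chi c$$
has absolute value at most $4\varepsilon^6$. Therefore $c\le K\gamma$. Since $c\ge0$, we also get $s\ge a-4\varepsilon^4$. If $j$ is not low, then $d_j\ge\varepsilon^2/2-K^2\varepsilon^4>\varepsilon^3$.

For part 2, we have
$$\varepsilon^6\ge|\beta x+\sigma y|\ge\gamma|x|-6K|y| .$$
Since $|x|\ge\gamma/4$, this gives $|y|\ge\varepsilon^5$. Moreover $\sigma s\le\varepsilon^6|y|+c^2\le\varepsilon^6|y|+as$. So $\sigma\le2\varepsilon$ when $j$ is low, and (10) gives the claim. ∎

*Proof of Theorem 6.* Suppose that $f\le1/100$ at a time $T\ge t_0$. At that time, $a_0\ge0.8$ and every $d_j\ge1/2$. Let $T_j$ be the measure of the quiet times in $[t_0,T]$ at which $j$ is low.

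The quantity $\log a_0$ grows at rate at most $13K\varepsilon$. By Lemma 7,
$$T_0\ge\frac{\varepsilon^{-16}-\log(1/\varepsilon)}{13K\varepsilon}-\varepsilon^{-15}\ge\varepsilon^{-16}.$$
For $j\ge1$, the function $\log\min(d_j,\varepsilon^3)$ takes its largest possible value at $T$. Integrate its derivative over $[t_0,T]$, using Lemma 8 at quiet times and (10) otherwise:
$$0\le11K\varepsilon^{-15}+11\varepsilon T_j-\frac{T_{j-1}}{2K}.$$
By induction, $T_j\ge T_{j-1}/(44K\varepsilon)\ge K^8T_{j-1}$. Hence $T-t_0>K^{8n}$.

Apply Proposition 1 with $d=2n+2$, $N=3n+2$ and $k=2$, so that $\mu=O(D)$. The network loss is at least $f/\mu$ and is nonincreasing. This proves the theorem. ∎

## 6 Conclusion and Discussion

In this work, we studied a model in which overparameterization removes every bad local minimum and the loss is convex in the predictor. Even here, gradient flow can take exponential time on polynomially conditioned data, and the interpolant it selects can be PSPACE-hard to predict. Both effects come from noncommuting measurements, and blocks of constant size suffice to produce them.

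Our results concern worst-case data, exact gradient flow, and fixed positive output weights. They leave open the rate for Gaussian inputs, which is the distribution studied by Sarao Mannelli et al. (2020). They also do not cover the limit in which the initialization vanishes while the data stay fixed. Finally, the instances of Theorem 2 have polynomial bit length but exponential condition number. It would be interesting to obtain hardness under the conditioning of Theorem 6.

## A Proofs of Results in Section 3

*Proof of Proposition 1.* Let $\Lambda=\xi^{-C}$ for a large integer $C$. We write $\lesssim$ for inequality up to a factor $\xi^{-O(1)}$ whose exponent does not depend on this $C$.

**The data.** Let $\mathcal P$ be the list of all $p_{il}$, followed by $e_1,\dots,e_d$. Introduce an auxiliary coordinate $b$ for each consecutive pair $\{p_{il},p_{i,l+1}\}$ and each singleton $\{e_j\}$. Let $\mathbf n_b\in\{0,1\}^{\mathcal P}$ be its indicator. These vectors form a basis of the orthogonal complement of the $N$ alternating sign vectors, one on each list $(p_{il})_l$.

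Put $w_{pb}=1+\mathbf n_b(p)$ and $\Omega=(w_{pb}^2)$. If $\mathbf N$ has columns $\mathbf n_b$, then $\mathbf 1=\mathbf N\mathbf t$ for a zero-one vector $\mathbf t$. Therefore
$$\Omega=\mathbf N(3I+\mathbf t\mathbf 1^\top).$$
Alternating partial sums give a left inverse of $\mathbf N$, and the Sherman–Morrison formula inverts the second factor. So $\Omega$ has the same range as $\mathbf N$, and its smallest singular value is at least $1/\operatorname{poly}(D)$.

The inputs are
$$q=\big(p,\ (\Lambda s_bw_{pb})_b\big),\qquad p\in\mathcal P,$$
where $s$ ranges over a four-wise independent family of uniform signs. Such a family of polynomial size can be constructed in polynomial time (Alon et al., 1986).

**The loss.** Write $X=\begin{pmatrix}X_0&W\\W^\top&Y\end{pmatrix}$ and $E=X-X^\star$, where $X^\star$ is the direct sum of $X^\circ$ and a diagonal matrix. The average of $(q^\top Eq)^2$ over $s$ is
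$$\Big(p^\top E_0p+\Lambda^2\sum_bw_{pb}^2E_{bb}\Big)^2+4\Lambda^2\sum_bw_{pb}^2(p^\top W_b)^2+4\Lambda^4\sum_{b<b'}w_{pb}^2w_{pb'}^2Y_{bb'}^2 .$$
Split the vector $(p^\top E_0p)_p$ into a part $\Omega\,\Theta(E_0)$, with $\Theta$ linear, and a part orthogonal to the range of $\Omega$. The second part has squared norm $4f/(2k)$.

Let $\Pi E$ be $E$ with its upper left $d\times d$ corner set to zero and $\Lambda^{-2}\Theta(E_0)$ added to its auxiliary diagonal. With $\zeta=\Pi E$, we obtain
$$\mu\mathcal L=f(X_0)+\Psi/4,\qquad\Psi=\langle\zeta,\mathcal H\zeta\rangle,\qquad\Lambda^2\lesssim\mathcal H\lesssim\Lambda^4 .$$
The operator $\mathcal H$ acts separately on diagonal and off-diagonal entries. Its lower bound uses that $\mathcal P$ contains $e_1,\dots,e_d$.

Choose the teacher's auxiliary diagonal to be $\mathbf 1+\Lambda^{-2}\Theta(I-X^\circ)$, so that $\zeta=\Pi(X-I)$. The map $E\mapsto(E_0,\zeta)$ is close to an isometry. Parts 1 and 2 follow.

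**Contraction.** Rescale time by $\mu$ and put $J=\mathcal H\zeta$. Then
$$\dot U=-(G+\Pi^*J)U,\qquad\Pi^*J=J+\Delta' .$$
Here $\Delta'$ is a combination of the matrices $pp^\top$. So it is block diagonal, and $|\Delta'|\lesssim\Lambda^{-2}|J|\lesssim\sqrt\Psi$.

Suppose that the blocks have norm at most $1/\xi$ and that $|\zeta|\le1/10$. The auxiliary columns of $X$ are then within $1/5$ of those of $I$. Let $S$ be any symmetric matrix vanishing on the corner, and let $U_{\rm aux}$ be the auxiliary rows of $U$. Then
$$|SUU_{\rm aux}^\top|\ge(2^{-1/2}-1/5)|S|,\qquad\text{so}\qquad|SU|^2\ge|S|^2/5. \tag{12}$$

We have $\dot\Psi=-4\langle\Pi^*JU,(G+\Pi^*J)U\rangle$. Since $G$ is supported on the corner, $|\langle JU,GU\rangle|\lesssim|J||W|\lesssim\Lambda^{-2}|J|^2$. By (12),
$$\dot\Psi\le-\tfrac12|J|^2+\xi^{-O(1)}\Lambda^{-2}|J|\,g . \tag{13}$$
Using $\Lambda\sqrt\Psi\lesssim|J|\lesssim\Lambda^2\sqrt\Psi$, we get
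$$\tfrac d{dt}\sqrt\Psi\le-\lambda\sqrt\Psi+\xi^{-O(1)}g,\qquad\lambda=\xi^{O(1)}\Lambda^2. \tag{14}$$

**The initial transient.** Put $t_1=1/\Lambda$ and $\delta=(\log\Lambda)^{-3/2}$. By assumption, $|X(0)-I|\le\delta^2$. Work on the largest initial part of $[0,t_1]$ on which $|X-I|\le\delta$, and let $\varrho=\max(\sup|\zeta|,\Lambda^{-1/2})$ there.

By (13) and $|J|\ge\Psi/\varrho$,
$$\dot\Psi\le-|J|^2/4+\Lambda^{-2}\le-\Psi^2/(4\varrho^2)+\Lambda^{-2}.$$
Comparison gives $\Psi(t)\le8\varrho^2/t$. Hence $\int_t^{2t}|J|^2\le36\varrho^2/t$, and $\int_t^{2t}|J|\le6\varrho$ by Cauchy–Schwarz. Also $\int_0^{\Lambda^{-5}}|J|\le\varrho$. Summing over dyadic intervals gives $\int|J|=O(\varrho\log\Lambda)$.

Next, $|\dot\zeta+2J|\le O(\delta)|J|+\xi^{-O(1)}$ and $\langle\zeta,J\rangle\ge0$. Therefore
$$\varrho\le|\zeta(0)|+O(\delta\varrho\log\Lambda)+2\Lambda^{-1/2},$$
which gives $\varrho=O(\delta^2)$. Since $|\dot X|\le O(|J|)+\xi^{-O(1)}$, we conclude that $|X-I|=O(\delta^2\log\Lambda)<\delta$. So this bound holds on all of $[0,t_1]$, and the blocks at time $t_1$ satisfy the initial condition of Definition 1.

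**Later times.** For $t\ge t_1$, (14) gives $\sqrt\Psi\lesssim\Lambda^{-2}$. Thus $|J|\lesssim1$, and $|\zeta|$ remains far below $1/10$. Young's convolution inequality applied to (14) gives, on intervals starting at $t_1$,
$$\|\Delta'\|_p\lesssim\Lambda^{-2}(1+\|g\|_p),\qquad p=1,2,\infty .$$

Let $\zeta_o$, $J_o$ and $\Psi_o$ denote the off-diagonal contributions. Both $X-\zeta_o$ and $G+\Pi^*J-J_o$ are direct sums of a corner matrix and a diagonal matrix. Their product is therefore orthogonal to $J_o$. By (12),
$$\dot\Psi_o\le-4|J_oU|^2+\xi^{-O(1)}|J_o||\zeta_o|\le-\lambda\Psi_o .$$

Each block $X_j$ now satisfies
$$\dot X_j=-(G_j+\Delta_j')X_j-X_j(G_j+\Delta_j')-F_j,$$
where $F_j$ is symmetric and $|F_j|\le2|J_o||\zeta_o|\lesssim\Lambda^{-3}e^{-\lambda(t-t_1)}$. Set $\Delta_j''=\frac12F_jX_j^{-1}$, so that $F_j=\Delta_j''X_j+X_j\Delta_j''^\top$.

While $|\Delta_j''|\le1$, the smallest eigenvalue of $X_j$ is at least $\frac12\exp(-\xi^{-O(1)}(t-t_1))$. Hence
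$$|\Delta_j''|\lesssim\Lambda^{-3}e^{-\lambda(t-t_1)/2},$$
and by continuity this bound persists. So $\Delta=\Delta'+\Delta''$ satisfies (1). Finally, if $f\to0$, then $g\to0$, and (14) gives $\Psi\to0$. ∎

## B Lemmas

The following lemma combines standard bit extraction with the folding construction of Telgarsky (2016).

**Lemma 9.** *Suppose that a Boolean circuit maps $j\in\{0,\dots,2^k\}$, where $k\ge2$, to a fixed-point binary number $v_j$. In time polynomial in its size and $k$, one can construct a rational ReLU circuit which computes, on $[0,1]$, the linear interpolant of the points $(2^{-k}j,v_j)$.*

*Proof.* After adding a constant, assume that $v_j\ge0$. The interpolant is $\sum_jv_j\max(0,1-|2^k\tau-j|)$. We compute separately the part of this sum with $j\equiv a\pmod4$, for $a=0,1,2,3$.

Put $t=2^k\tau+4-a\in[0,2^{k+1}]$. Applying the folds $t\mapsto2^i-|t-2^i|$ for $i=k,\dots,1$ computes the distance from $t$ to $4\mathbb Z$. Let $h=\max(0,1-\operatorname{dist}(t,4\mathbb Z))$.

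If $h>0$, then $|t-4l|<1$ for a unique integer $l$. Extract the bits of $l$ from the top. Bit $i$ is $t-2^{i+2}+2$ clipped to $[0,1]$, after which we subtract $2^{i+2}$ times this bit from $t$. Evaluate the Boolean circuit for $v_{4l-4+a}$ on these bits, using $\min(x,y)$ and $1-x$ as gates.

Every output bit $b$ lies in $[0,1]$, and is exact when $h>0$. So summing $\min(b,h)$ over the output bits, weighted by their place values, gives $hv_{4l-4+a}$ when $h>0$ and zero otherwise. This is the required part of the sum. Each operation uses a constant number of ReLU gates. ∎
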